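# The Price of Private Iterates: Limits of Laplacian Smoothing in Strongly Convex Equality Constrained Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Differentially private stochastic ADMMs perturb their gradients, so the points at which they evaluate the losses can be published. Laplacian smoothing is meant to remove all but a fraction $\tau$ of the injected noise. We determine how much of this gain survives in any algorithm with private iterates. The target is a linear image $Mx^*$ of the solution of a ridge-regularized problem in $\mathbb R^d$, such as a smoothed model or one coefficient. Output perturbation has error proportional to $\|M\|_F$. For smooth convex Lipschitz losses, we prove that the optimal worst-case error with private iterates is instead proportional to $\sqrt d\,\|M\|_2$. The lower bound allows exact derivatives of all orders, secret state, and up to $e^{c_0(d-1)}$ evaluation points, where $c_0>0$ is universal. It assumes $\epsilon\le1$, $e^{-c_0(d-1)}\le\delta\le n^{-2}$ and $n\epsilon\ge4\sqrt{d\ln(1/\delta)}$. In the same regime we quantify how higher-order smoothness restores the gain, and give a matching algorithm for quadratic regularizers. For sufficiently large $n$, we also find the optimal error for the Lagrange multiplier of one constraint. Finally, we construct $\ell_1$-regularized logistic regressions on which Gaussian perturbation of full or variance reduced gradients loses a factor $\sqrt d/\ln d$ on one coefficient.**

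***Index Terms*— Differential privacy, ADMM, Laplacian smoothing, lower bounds, fingerprinting, extrapolation.**

## I. Introduction

Structured learning problems are often written as

$$\min_{x\in\mathbb R^d,\,y}\ \{f(x)+r(y):\ Ax+By=c\},\qquad f(x)=\frac\mu2\|x\|^2+\frac1n\sum_{i=1}^n\ell_i(x). \tag{1}$$

The convex, $l$-Lipschitz, $g$-smooth losses $\ell_i$ are private, and everything else is public. Under $(\epsilon,\delta)$-differential privacy (DP), the relevant scales are

$$\sigma=\frac{4l\sqrt{\ln(1/\delta)}}{n\epsilon},\qquad s=\frac{\sigma\sqrt d}{\mu}.$$

Here $\sigma$ is the noise needed on each coordinate of one gradient, and $s$ is the order of the error in estimating the whole solution $x^*$.

Liu *et al.* [1] solve such problems by stochastic versions of the alternating direction method of multipliers (ADMM). Following [2], [3], they multiply each noisy step by a Laplacian smoothing operator $Q_\nu^{-1}$. Their strongly convex utility bounds have the form $\mathcal O(\tau\mu s^2\log n)$, where $\tau=\operatorname{tr}(Q_\nu^{-1})/d$ decreases to $1/d$ as $\nu$ grows.

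### A. Motivations and Contributions

The criterion of [1] dominates $\frac\mu2\|x-x^*\|^2$. By the lower bound of [4], its hidden constant cannot be uniform in $\nu$. There is, however, a natural form of the claim that [4] does not exclude. The factor $\tau$ comes from the identity $\mathbb E\|u\|^2_{Q_\nu^{-1}}=\tau d\sigma^2$ for Gaussian noise $u$, which suggests

$$\mathbb E\|\hat x-x^*\|_{Q_\nu^{-1}}^2=\mathcal O(\tau s^2). \tag{2}$$

Output perturbation [5] satisfies (2). We ask whether any refinement of private ADMM does, and we ask the same question for the split variable $y^*=Ax^*$, for one coefficient, and for a multiplier.

The obstruction turns out to be that the evaluation points are themselves private. We call algorithms with this property *iterate-private*. Under the parameter restrictions of Assumption 1 below, our contributions are as follows.

- **A $\sqrt d$ separation.** Every iterate-private algorithm has worst-case error $\Omega(\|M\|_2s)$ for $Mx^*$. One coefficient is therefore as hard as the whole model, and (2) fails for small $\tau$. The main tool is a fingerprinting lemma for exponentially long lists.
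- **The role of smoothness.** Suppose the gradients have smoothness of order $p\ge1$ at length scale $\rho$, and let $\omega=\min\{1,s/\rho\}^{p-1}$. For $r=0$ and $\tau d\gtrsim\ln(1/\delta)$, the best factor that can replace $\tau$ in (2) is $\Theta_p(\tau+\omega^2)$. Extrapolation to zero noise attains it, for every convex quadratic $r$.
- **Multipliers.** Let $\kappa$ be the condition number. If $\sigma\sqrt{\kappa d}\le l$, the multiplier of one constraint has optimal iterate-private error $\Theta(\sigma\sqrt{\kappa d})$.

Section V adds an example with logistic loss and an $\ell_1$ penalty, for Gaussian gradient perturbation.

**TABLE I.** Worst-case root mean square error. The last column uses Assumption 1 and allows at least as many queries as Algorithm 1 makes.

| Target | Conditions | Unrestricted DP | Iterate-private |
|---|---|---|---|
| $Mx^*$ | $p=1$ | $\le\lVert M\rVert_F\,\sigma/\mu$ | $\Theta(\lVert M\rVert_2\,\sigma\sqrt d/\mu)$ |
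| $Q_\nu^{-1/2}x^*$ | $p\ge1$, $r=0$, $\tau d\gtrsim\ln(1/\delta)$ | $\Theta(\sqrt\tau\,s)$ | $\Theta_p((\sqrt\tau+\omega)s)$ |
| One multiplier | $p=1$, $\sigma\sqrt{\kappa d}\le l$ | $\le2\sigma\sqrt\kappa$ | $\Theta(\sigma\sqrt{\kappa d})$ |

## II. Preliminaries and Related Work

### A. Notation

We write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, $\gamma_k(M)$ for the $k$-th largest singular value, and $\|x\|_G^2=x^TGx$. Derivatives $D^j\ell$ carry the operator norm of multilinear forms. Throughout,

$$0<\epsilon\le1,\qquad n\ge3,\qquad 0<\delta\le n^{-2},\qquad g\ge\mu,\qquad \kappa=\lceil1+g/\mu\rceil.$$

We assume that $h(x)=\min\{r(y):Ax+By=c\}$ is closed, proper and convex. Then $x^*$ minimizes $f+h$. The *free instance* of (1) has constraint $Ax=y$ and $r=0$, so that $h=0$.

*Definition 1 (Loss classes):* $\mathcal L_1$ consists of the convex, $l$-Lipschitz, $g$-smooth functions on $\mathbb R^d$. For real $p\ge1$, put $m=\lceil p\rceil-1$. For $p>1$ and $\rho>0$, the class $\mathcal L_p$ consists of the $C^{m+1}$ functions in $\mathcal L_1$ with

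$$\|D^{j+1}\ell\|\le\mu\rho^{1-j}\quad(2\le j\le m),\qquad \|D^{m+1}\ell(x)-D^{m+1}\ell(x')\|\le\mu\rho^{1-p}\|x-x'\|^{p-m}. \tag{3}$$

The case $p=1$ is the smoothness assumed in [1], and then $\omega=1$. The case $p=2$ means a Lipschitz Hessian.

### B. Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for every event $O$ and all datasets that differ in one record. For datasets that differ in $q$ records, iteration gives the parameters $(q\epsilon,\,e^{q\epsilon}\delta/\epsilon)$.

*Lemma 1 (Gaussian composition [6]):* Adaptively releasing vectors of sensitivity $2l/n$ with noise $\mathcal N(0,\sigma_j^2I)$ is $(\epsilon,\delta)$-DP whenever the fixed noise levels satisfy $\sum_j\sigma_j^{-2}\le\sigma^{-2}$.

Indeed, the Rényi divergence of order $\alpha$ is at most $\alpha\epsilon^2/(8\ln(1/\delta))$. Conversion to DP adds $\ln(1/\delta)/(\alpha-1)$, and we take $\alpha=1+2\ln(1/\delta)/\epsilon$.

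*Definition 2 (Iterate privacy):* A *$T$-query algorithm* adaptively chooses points $x_1,\dots,x_T$. At each point it receives, without noise, the value and all existing derivatives of every $\ell_i$. It may keep secret state, and it returns an estimate $\hat w$. It is *iterate-private* if $(x_1,\dots,x_T,\hat w)$ is $(\epsilon,\delta)$-DP on datasets from $\mathcal L_p$.

Any method that computes its iterates from a DP sequence of gradient messages is iterate-private. This allows minibatches, clipping, variance reduction, momentum and arbitrary smoothing, and it includes the framework of [1]. One step there is an exception: the strongly convex version of DP-VRADMM resets its dual variable using an exact gradient. That version is covered once this gradient is also privatized, as a composition argument requires.

### C. Private Optimization

Gradient perturbation attains the optimal worst-case excess risk up to logarithms [4], so that criterion does not reveal the gap studied here. Hiding the iterates is known to stop the privacy loss from growing with their number [7]. Asi, Duchi and Talwar [8] give mechanisms for releasing a single parameter, based on certifying the stability of the solution.

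The closest lower bound is due to Menart and Nikolov [9]. In a related model with private gradient oracles, they prove a polynomial running-time penalty for nonsmooth optimization. Our bound concerns accuracy on smooth problems and persists for exponentially many queries.

Lemma 2 builds on fingerprinting [10], in the integration-by-parts form of [11]. Repeating records to gain $\sqrt{\ln(1/\delta)}$ is an idea of [12]. Fingerprinting bounds for mechanisms with several outputs appear in [13].

### D. Estimation of Functionals

For a known functional of smoothness $p$ of a Gaussian mean, the minimax rate has the form $\sigma+(\sigma\sqrt d)^p$ [14], [15]. Our exponent and our use of localized bumps follow that work. Its lower bounds concern noisy observations and do not apply to Definition 2, where the oracle is exact.

Extrapolating in the noise level is the idea behind SIMEX [16], and step-size extrapolation for SGD is analyzed in [17]. Section V uses moment matching, as developed for the $\ell_1$ norm in [18], [19].

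## III. Private Iterations With Zero-Noise Extrapolation

### A. Laplacian Smoothing

The matrix $Q_\nu$ of [1] is circulant, with eigenvalues $1+4\nu\sin^2(\pi j/d)$ for integers $-d/2<j\le d/2$. In particular,

$$\|Q_\nu^{-1/2}\|_2=1,\qquad \|Q_\nu^{-1/2}\|_F^2=\tau d.$$

### B. Key Properties

*Property 1:* At least $\tau d/6$ eigenvalues of $Q_\nu$ are at most $2$.

*Proof:* This is clear for $\nu=0$. Otherwise put $j_0=d/(2\pi\sqrt\nu)$. Every frequency with $|j|\le j_0$ qualifies, and there are at least $\min\{d,\max\{1,j_0\}\}$ of them. The $j$-th eigenvalue is at least $1+16\nu j^2/d^2$. Comparison with an integral gives $\tau d\le\min\{d,\,1+\pi^2j_0/2\}$. □

*Property 2:* Let $f,\tilde f$ have the form (1), with $\|\nabla f-\nabla\tilde f\|\le\Delta$ everywhere. Their solutions satisfy $\|x-\tilde x\|\le\Delta/\mu$ and $\|\nabla f(x)-\nabla\tilde f(\tilde x)\|\le2\sqrt\kappa\,\Delta$.

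*Proof:* Monotonicity of $\partial h$ gives $\langle\nabla f(x)-\nabla f(\tilde x),x-\tilde x\rangle\le\Delta\|x-\tilde x\|$. Strong convexity yields the first bound. Cocoercivity then yields $\|\nabla f(x)-\nabla f(\tilde x)\|^2\le\kappa\Delta^2$, and the second bound follows. □

By Property 2 and Lemma 1, output perturbation $x^*+\mathcal N(0,\sigma^2\mu^{-2}I)$ is DP. Its root mean square error for $Mx^*$ is $\|M\|_F\sigma/\mu$.

Now set $\eta=1/(\mu\kappa)$ and $\Pi=\operatorname{prox}_{\eta h}$. The map $\Pi$ uses only public information, and we assume that it is computed exactly. It is nonexpansive, and it is affine when $r$ is a convex quadratic. The map $x\mapsto x-\eta\nabla f(x)$ is a contraction with factor $1-1/\kappa$.

*Property 3:* Let $W_j=1+j/\kappa$. For every $b\ge0$ and $j\ge0$,

$$\frac1\kappa\sum_{i>j}(1-1/\kappa)^{i-j-1}W_i^b\le C_bW_j^b .$$

*Proof:* Use $W_i\le W_jW_{i-j}$ and compare the remaining sum with $\int_0^\infty e^{-u}(1+u)^b\,du$. □

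### C. The Algorithm

Algorithm 1 runs a noisy proximal gradient method at $m+1$ noise levels and extrapolates to level zero. The index $j$ counts the remaining steps, so the noise decreases during each run.

> **Algorithm 1** Zero-noise extrapolation
>
> **Initialize:** $x_{\rm in}=\arg\min_x\{\frac\mu2\|x\|^2+h(x)\}$ and $J=\kappa\lceil\ln(e+l/\sigma)\rceil$.
>
> For $t=1,\dots,m+1$, set $X_J(t)=x_{\rm in}$. For $j=J,\dots,1$, draw a fresh $\xi_j\sim\mathcal N(0,2\kappa\sigma^2W_j^2I)$ and set
> $$X_{j-1}(t)=\Pi\big(X_j(t)-\eta[\nabla f(X_j(t))+t\xi_j]\big). \tag{4}$$
>
> **Output:** $M\bar x$, where $\bar x=\sum_{t=1}^{m+1}(-1)^{t-1}\binom{m+1}{t}X_0(t)$.

### D. Privacy Analysis

*Theorem 1:* Algorithm 1 is iterate-private and makes $\lceil p\rceil J$ queries.

*Proof:* All queries and the output are functions of the noisy gradients. Since $\sum_{j\ge1}1/(\kappa W_j^2)\le1$, the inverse noise variances sum to at most $\sum_{t\ge1}1/(2t^2\sigma^2)\le\sigma^{-2}$. Apply Lemma 1. □

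## IV. Theoretical Guarantees

The lower bounds use the following regime, where $c_0$ is the universal constant of Lemma 3.

*Assumption 1:* $\max\{\ln T,\ln(1/\delta)\}\le c_0(d-1)$ and $s\le l/\mu$. If $p>1$, also $\rho\le l/\mu$.

*Proof Sketch:*

- A private list of $e^{c_0(d-1)}$ points can be made to miss a cone around the solution (Lemmas 2 and 3).
- Inside this cone we alter all the losses. This moves one coefficient by order $\omega s$ without changing anything the algorithm sees (Lemma 4).
- Conversely, a noisy run has variance $\mathcal O(\sigma^2/\mu^2)$ in each direction. The dimension enters through its bias, which extrapolation reduces to order $\omega s$ (Lemma 5).

### A. Lower Bounds

*Lemma 2 (Fingerprinting for lists):* Let $P$ be uniform on $[-1,1]^k$. Given $P$, let $z_1,\dots,z_N\in\{\pm1\}^k$ have independent entries and mean $P$. Suppose a $(b,\delta')$-DP mechanism maps these records to vectors $u_1,\dots,u_T$ of norm at most $1$, where $b\ge1$ and $\delta'\le1/\sqrt k$. Then

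$$\mathbb E\max_t\langle u_t,P\rangle\le\sqrt{2\ln T}+3N\sqrt b.$$

*Proof:* For $\beta>0$, let $U$ be the average of the $u_t$ with weights proportional to $e^{\beta\langle u_t,P\rangle}$. Then $\|U\|\le1$ and

$$\max_t\langle u_t,P\rangle\le\langle U,P\rangle+\beta^{-1}\ln T. \tag{5}$$

With the list fixed, $\partial U_j/\partial P_j$ is $\beta$ times the weighted variance of the $j$-th coordinates. These derivatives are nonnegative and sum to at most $\beta$.

Let $G_j(P)=\mathbb E[U_j\mid P]$. Differentiating both the law of the records and the weights gives

$$(1-P_j^2)\,\partial_jG_j=\mathbb E\Big[U_j\sum_i(z_{ij}-P_j)+(1-P_j^2)\frac{\partial U_j}{\partial P_j}\ \Big|\ P\Big].$$

By integration by parts, the left side has expectation $2\mathbb E[P_jU_j]$. Summing over $j$,

$$2\,\mathbb E\langle U,P\rangle\le\beta+\sum_i\mathbb E\langle U,z_i-P\rangle. \tag{6}$$

Condition on $P$. If the mechanism receives an independent copy in place of $z_i$, the resulting average $U'$ is independent of $z_i$. Hoeffding's inequality gives $\Pr[\langle U',z_i-P\rangle>u]\le e^{-u^2/2}$ for $u\ge0$. Privacy therefore gives

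$$\Pr[\langle U,z_i-P\rangle>u]\le e^{b-u^2/2}+\delta'.$$

The inner product never exceeds $2\sqrt k$. Integrating the tail above $\sqrt{2b}$ bounds its mean by $\sqrt{2b}+1/\sqrt{2b}+2\sqrt k\,\delta'\le5\sqrt b$. Substitute into (6) and (5), and optimize over $\beta$. □

*Lemma 3 (An unvisited cone):* There are universal $c_0,c_1>0$ with the following property. Let $E\subseteq\mathbb R^d$ be a subspace of dimension $k$, with

$$\max\{\ln T,\ln(1/\delta)\}\le c_0k,\qquad \sigma\sqrt k\le l.$$

Let an $(\epsilon,\delta)$-DP mechanism map vectors $\theta_1,\dots,\theta_n\in E$ of norm at most $l/2$ to $T$ points of $\mathbb R^d$. Then there is an input whose mean $\theta$ satisfies $c_1\sigma\sqrt k\le\|\theta\|\le\sigma\sqrt k$ and on which, with probability at least $1/2$, no nonzero output point is within angle $\pi/6$ of $\theta$.

*Proof:* Identify $E$ with $\mathbb R^k$, and put

$$b=\tfrac12\ln(1/\delta)\ge1,\qquad q=\lfloor b/\epsilon\rfloor,\qquad N=\lfloor\sqrt{k/b}/60\rfloor.$$

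For small $c_0$ we have $N\ge400$, and $Nq$ lies between $\sqrt{kb}/(240\epsilon)$ and $\sqrt{kb}/(60\epsilon)$. The condition $\sigma\sqrt k\le l$ reads $n\epsilon\ge4\sqrt{2kb}$, so $Nq\le n$.

Draw $z_1,\dots,z_N$ as in Lemma 2. Give the mechanism $q$ copies of each $lz_i/(2\sqrt k)$, padded with zeros. As a function of the $z_i$, it is $(b,\delta')$-DP with

$$\delta'=\sqrt\delta/\epsilon\le1/(n\epsilon)\le1/\sqrt k.$$

Normalize its nonzero output points, project them onto $E$, and add $0$ to the list. Call the results $u_t$, and let $\bar z$ be the mean of the $z_i$. Since $\mathbb E\|\bar z-P\|\le\sqrt{k/N}$, Lemma 2 gives, for small $c_0$,

$$\mathbb E\max_t\langle u_t,\bar z\rangle\le\sqrt{2\ln(T+1)}+\frac{\sqrt k}{20}+\frac{\sqrt k}{20}\le0.11\sqrt k.$$

By Markov's inequality, the maximum is below $\sqrt{3k}/4$ with probability at least $0.7$.

The variables $\bar z_j^2\in[0,1]$ are independent with mean at least $1/3$, and $k\ge2/c_0$. So $\|\bar z\|\ge\sqrt k/2$ with probability at least $0.9$. When both events hold, no nonzero output point is within angle $\pi/6$ of $\bar z$.

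By averaging, some fixed $z_1,\dots,z_N$ with $\|\bar z\|\ge\sqrt k/2$ has this property with probability at least $1/2$. Its input mean is $\theta=Nql\bar z/(2n\sqrt k)$, and the bounds on $Nq$ give the bounds on $\|\theta\|$. □

*Lemma 4 (A hidden perturbation):* There are $a,a'\in(0,1)$, depending only on $p$, with the following property. Let $R>0$, with $R\ge\rho$ if $p>1$, and put

$$\phi(x)=a\mu R^2\sqrt{1+\|x\|^2/R^2}.$$

Let $v$ be a unit vector and let $0<\|x^\circ\|\le R$. Put $R_0=\|x^\circ\|/2$ and $\omega_0=\min\{1,R_0/\rho\}^{p-1}$. There is a smooth $\Gamma$, supported in the open ball of radius $R_0$ about $x^\circ$, with

$$\nabla\Gamma(x^\circ)=a'\mu\omega_0R_0\,v,$$

such that $\phi$ and $\phi\pm\Gamma$ are convex, $\mu$-smooth and $(\mu R/2)$-Lipschitz. If $p>1$, they also satisfy (3).

*Proof:* Fix a smooth $\chi_0$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Define

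$$\chi(w)=\langle v,w\rangle\chi_0(\|w\|^2),\qquad \Gamma(x)=a'\mu\omega_0R_0^2\,\chi\big((x-x^\circ)/R_0\big).$$

The derivatives of order $j\ge1$ of $\chi$ and of $\sqrt{1+\|w\|^2}$ are bounded independently of $d$. Indeed, evaluating one on $j$ vectors involves a subspace of dimension at most $j+2$. Hence, for integers $j\ge0$,

$$\|D^{j+1}\phi\|\le C_ja\mu R^{1-j},\qquad \|D^{j+1}\Gamma\|\le C_ja'\mu\omega_0R_0^{1-j}.$$

Interpolating between $j=m$ and $j=m+1$ bounds the Hölder constants in (3) by the same expressions with $j=p$. For $1\le j\le p$, both $R^{1-j}$ and $\omega_0R_0^{1-j}$ are at most $\rho^{1-j}$. Small $a$ and $a'$ therefore give all the required upper bounds.

Finally, $\nabla^2\phi\succeq(a\mu/12)I$ on $\|x\|\le2R$, which contains the support of $\Gamma$. Taking $a'$ small relative to $a$ gives convexity. □

*Theorem 2 (Lower bounds):* Consider the free instance with losses in $\mathcal L_p$, and let $M$ be any matrix with $d$ columns.

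(i) Under Assumption 1, every iterate-private $T$-query algorithm has a dataset on which

$$\mathbb E\|\hat w-Mx^*\|\ge c_p'\,\|M\|_2\,\omega s,$$

where $c_p'>0$ depends only on $p$.

(ii) If $s\le l/\mu$ and $\ln(1/\delta)/c_0\le k\le d$, every $(\epsilon,\delta)$-DP algorithm has a dataset on which $\mathbb E\|\hat w-Mx^*\|\ge c_1\gamma_k(M)\,\sigma\sqrt k/(4\mu)$.

*Proof:* (i) Let $v$ be a top right singular vector of $M$, and take $R=l/\mu$ in Lemma 4. For $\|\theta_i\|\le l/2$, the losses $\ell_i=\phi-\langle\theta_i,\cdot\rangle$ belong to $\mathcal L_p$. The query points on these losses form a DP function of the $\theta_i$. Apply Lemma 3 with $E=v^\perp$, and fix the resulting input.

Since $\phi$ is radial, the solution $x^\circ$ is a positive multiple of $\theta$, with

$$\|\theta\|/(2\mu)\le\|x^\circ\|\le\|\theta\|/\mu\le R.$$

Thus $R_0\ge c_1s/6$ and $\omega_0\ge(c_1/6)^{p-1}\omega$. The ball of radius $R_0$ about $x^\circ$ excludes $0$ and lies within angle $\pi/6$ of $\theta$. With probability at least $1/2$, it is never queried.

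Form two new datasets with losses $\ell_i^\pm=\ell_i\mp\Gamma\in\mathcal L_p$, and call their solutions $x^\pm$. Their objectives have gradient $\mp a'\mu\omega_0R_0v$ at $x^\circ$. Let $H_\pm$ be the average Hessian along the segment from $x^\circ$ to $x^\pm$. Then $\mu I\preceq H_\pm\preceq2\mu I$ and

$$x^\pm-x^\circ=\pm a'\mu\omega_0R_0\,H_\pm^{-1}v.$$

It follows that $\langle v,x^+-x^-\rangle\ge a'\omega_0R_0$, and so $\|M(x^+-x^-)\|\ge a'\|M\|_2\omega_0R_0$.

Run the algorithm on all three datasets with the same random coins. Whenever the original run avoids the ball, induction on the queries shows that the three runs coincide. The expected errors on the two new datasets therefore sum to at least $a'\|M\|_2\omega_0R_0/2$.

(ii) Assume $\gamma_k(M)>0$, and let $E$ be spanned by the top $k$ right singular vectors. Use $\ell_i=-\langle\theta_i,\cdot\rangle$, so that $x^*=\theta/\mu$. Define $\hat x\in E$ by requiring $M\hat x$ to be the projection of $\hat w$ onto $ME$. Apply Lemma 3 to the one-point list $\hat x$. With probability at least $1/2$,

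$$\|\hat w-Mx^*\|\ge\gamma_k(M)\|\hat x-x^*\|\ge\gamma_k(M)\|x^*\|/2.\qquad\square$$

*Remark 1:* Some exponential limit on $T$ is necessary. In the free instance, an algorithm can query a fixed net of $\{\|x\|\le l/\mu\}$ with mesh $l/(\mu\kappa n)$ and at most $(3\kappa n)^d$ points. The point with the smallest gradient is within $l/(\mu n)$ of $x^*$. Adding noise to it recovers the rate of output perturbation.

### B. Utility Bounds of Algorithm 1

For the analysis, fix one noise sequence and let (4) define $X_j(t)$ for all real $t\in[0,m+1]$. This preserves the law of each individual run. Superscripts in parentheses denote derivatives in $t$, and $\|V\|_{L^q}=(\mathbb E\|V\|^q)^{1/q}$. Constants $C$ depend only on $p$ and $q$.

*Lemma 5 (Dependence on the noise level):* For losses in $\mathcal L_p$, the following hold.

(a) For $q\ge2$, $\|X_j(t)-X_j(t')\|_{L^q}\le C|t-t'|\,sW_j$.

(b) For every vector $u$, $\operatorname{Var}\langle u,X_0(t)\rangle\le C\|u\|^2\sigma^2/\mu^2$.

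(c) If $p>1$, $r$ is a convex quadratic and $s\le\rho$, then $\mathbb E\|X_0^{(m)}(t+1)-X_0^{(m)}(t)\|\le C\omega s$ for $t\in[0,m]$.

*Proof:* (a) For $q\ge2$, the space $L^q$ satisfies [20]

$$\tfrac12\big(\|V+\xi\|_{L^q}^2+\|V-\xi\|_{L^q}^2\big)\le\|V\|_{L^q}^2+(q-1)\|\xi\|_{L^q}^2.$$

This extends to vector-valued variables by taking inner products with an independent standard Gaussian vector. If $\xi$ is symmetric and independent of $V$, the two terms on the left are equal. With $Y_j=X_j(t)-X_j(t')$, contraction gives

$$\|Y_{j-1}\|_{L^q}^2\le(1-1/\kappa)\|Y_j\|_{L^q}^2+(q-1)\eta^2|t-t'|^2\|\xi_j\|_{L^q}^2.$$

We have $Y_J=0$ and $\eta^2\|\xi_j\|_{L^q}^2\le Cs^2W_j^2/\kappa$. Property 3 gives (a).

(b) Regard $X_0(t)$ as a function of the standardized noise vectors. By contraction and Cauchy–Schwarz, its squared Lipschitz constant is at most

$$\sum_{j\ge1}(1-1/\kappa)^{2(j-1)}\,2\eta^2t^2\kappa\sigma^2W_j^2\le C\sigma^2/\mu^2.$$

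The Gaussian Poincaré inequality gives (b).

(c) Put $\zeta=s/\rho\le1$ and $\Psi=\nabla f/\mu$. Let $\Pi_0$ be the linear part of $\Pi$, so $\|\Pi_0\|_2\le1$. We first show, for every $q\ge2$, that

$$\|X_j^{(k)}(t)\|_{L^q}\le C\rho(\zeta W_j)^k\qquad(1\le k\le m). \tag{7}$$

The case $k=1$ follows from (a) and Fatou's lemma. For $k\ge2$, the chain rule gives

$$X_{j-1}^{(k)}=\Pi_0\Big[\big(I-\kappa^{-1}D\Psi(X_j)\big)X_j^{(k)}-\kappa^{-1}F_{k,j}\Big]. \tag{8}$$

Here $F_{k,j}$ is a sum of at most $C$ terms of the form

$$D^i\Psi(X_j)\big[X_j^{(k_1)},\dots,X_j^{(k_i)}\big],\qquad i\ge2,\quad k_1+\dots+k_i=k,\quad k_1,\dots,k_i\ge1.$$

By (3), induction and Hölder's inequality, each term has $L^q$ norm at most $C\rho^{1-i}\rho^i(\zeta W_j)^k$. Since $\|I-\kappa^{-1}D\Psi\|\le1-1/\kappa$, Property 3 proves (7).

Now subtract (8) at $t$ from (8) at $t+1$, with $k=m$. For $m=1$, use the first derivative of (4), whose noise term cancels in the subtraction. The increment of $X_j^{(m)}$ obeys a contracting recursion of the same form. Its forcing terms, apart from the factor $1/\kappa$, are of three kinds.

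- An increment of $D^m\Psi(X_j)$ is applied to $m$ first derivatives. By (3), (a) and (7), its expected norm is at most $C\rho(\zeta W_j)^p$.
- An increment of $D^i\Psi(X_j)$, with $1\le i<m$, is applied to derivatives of total order $m$. Since $\|D^{i+1}\Psi\|\le\rho^{-i}$, the bound is $C\rho(\zeta W_j)^{m+1}$.
- In a term of $F_{m,j}$, one factor $X_j^{(k')}$ with $k'<m$ is replaced by its increment. Applying (7) at order $k'+1$ again gives $C\rho(\zeta W_j)^{m+1}$.

Because $\zeta\le1\le W_j$ and $p\le m+1$, each bound is at most $C\rho\zeta^pW_j^{m+1}$. Property 3 and the identity $\rho\zeta^p=\omega s$ give (c). □

*Theorem 3 (Upper bound):* Let the losses lie in $\mathcal L_p$. If $p>1$, assume that $r$ is a convex quadratic, possibly zero. For every $M$, Algorithm 1 satisfies

$$\big(\mathbb E\|M(\bar x-x^*)\|^2\big)^{1/2}\le C_p\Big(\|M\|_F\frac\sigma\mu+\|M\|_2\,\omega s\Big).$$

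The constant depends only on $p$, and not on the condition number.

*Proof:* Apply Lemma 5(b) to the rows of $M$. The total variance is at most $C\|M\|_F^2\sigma^2/\mu^2$.

Property 2 gives $\|x_{\rm in}-x^*\|\le l/\mu$. The noiseless run thus has $\|X_0(0)-x^*\|\le\sigma/\mu$, which the first term absorbs. The remaining bias is

$$X_0(0)-\mathbb E\bar x=\mathbb E\sum_{t=0}^{m+1}(-1)^t\binom{m+1}tX_0(t).$$

The coefficients sum to zero, so Lemma 5(a) bounds its norm by $Cs$. This suffices if $p=1$ or $s\ge\rho$. Otherwise, write the sum, up to sign, as

$$\int_{[0,1]^m}\Big[X_0^{(m)}\big(1+\textstyle\sum_iu_i\big)-X_0^{(m)}\big(\sum_iu_i\big)\Big]\,du,$$

and apply Lemma 5(c). □

*Corollary 1 (The best smoothing factor):* Consider the free instance under Assumption 1, with $T\ge\lceil p\rceil J$ and $\tau d\ge6\ln(1/\delta)/c_0$. Over losses in $\mathcal L_p$, the minimax value of $\mathbb E\|\hat x-x^*\|^2_{Q_\nu^{-1}}$ is

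$$\Theta(\tau s^2)\ \text{ for DP algorithms},\qquad \Theta_p\big((\tau+\omega^2)s^2\big)\ \text{ for iterate-private algorithms}.$$

*Proof:* Take $M=Q_\nu^{-1/2}$. The upper bounds are output perturbation and Theorem 3. The lower bounds follow from Theorem 2, with $k$ supplied by Property 1. □

*Remark 2:* For $p=1$, Theorems 2(i) and 3 match for every $M$, because $\|M\|_F\le\sqrt d\,\|M\|_2$. For $p>1$ and $\rho=l/\mu$, they show that one coefficient can be estimated at the dimension-free rate $\mathcal O(\sigma/\mu)$ exactly when

$$n\epsilon/\sqrt{\ln(1/\delta)}\gtrsim d^{\,p/(2p-2)}.$$

Both statements use Assumption 1 and $T\ge\lceil p\rceil J$. For Lipschitz Hessians, the threshold is linear in $d$.

### C. The Lagrange Multiplier

Consider (1) with $r=0$ and the single constraint $\langle v,x\rangle=0$, where $\|v\|=1$. Its multiplier is $\lambda^*=-\langle v,\nabla f(x^*)\rangle$. By Property 2 and Lemma 1, releasing $\lambda^*+\mathcal N(0,4\kappa\sigma^2)$ is DP.

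*Theorem 4:* Let $p=1$, and suppose that Assumption 1 holds, $T\ge J$ and $\sigma\sqrt{\kappa d}\le l$. The minimax root mean square error for $\lambda^*$ over iterate-private $T$-query algorithms is $\Theta(\sigma\sqrt{\kappa d})$.

*Proof:* **Lower bound.** Put $K=\sqrt{g/\mu}$, so that $\kappa/3\le K^2\le\kappa$. Let $S=I+(K-1)vv^T$, and take $R=l/(\mu K)\ge s$ in Lemma 4. Apply Lemma 3, with $E=v^\perp$, to the queries made on the losses $\phi(Sx)-\langle\theta_i,x\rangle$.

As before, the solution $x^\circ$ is a positive multiple of $\theta$, with $\|x^\circ\|\le R$ and $R_0\ge c_1s/6$. The losses

$$(\phi\mp\Gamma)(Sx)-\langle\theta_i,x\rangle$$

are convex, $g$-smooth and $l$-Lipschitz. Since $Sx^\circ=x^\circ$ and $S\succeq I$, they differ from the original losses only inside the ball of radius $R_0$ about $x^\circ$.

Their objectives have gradient $\mp a'\mu R_0Kv$ at $x^\circ$. So both constrained problems are solved by $x^\circ$, with multipliers $\pm a'\mu R_0K$. The coupling in Theorem 2(i) gives error $\Omega(\mu sK)=\Omega(\sigma\sqrt{\kappa d})$.

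**Upper bound.** Run (4) with $t=1$, and return

$$\hat\lambda=-\frac1\kappa\sum_{j=1}^\kappa\langle v,\nabla f(X_j)+\xi_j\rangle.$$

This is a function of the noisy gradients, so Theorem 1 applies. Let $V_j=\nabla f(X_j)-\nabla f(x^*)$. Cocoercivity gives

$$\mathbb E\|X_{j-1}-x^*\|^2\le\mathbb E\|X_j-x^*\|^2-\eta^2\mathbb E\|V_j\|^2+\eta^2\mathbb E\|\xi_j\|^2.$$

Lemma 5(a) and convergence of the noiseless run give $\mathbb E\|X_\kappa-x^*\|^2\le Cs^2$. Summing over $j\le\kappa$ yields $\kappa^{-1}\sum_j\mathbb E\|V_j\|^2\le C\kappa\sigma^2d$. The averaged noise has variance at most $8\sigma^2$, and the claim follows. □

## V. An Example With Logistic Loss

The perturbation in Lemma 4 is not analytic. For Gaussian gradient perturbation, a nonsmooth regularizer can play its role. Take $\mu=l=1$, the constraint $x=y$, and

$$\ell_i(x)=\ln\big(1+e^{-b_i\langle a_i,x\rangle}\big),\qquad r(y)=\lambda_1\|y\|_1,$$

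with public features $\|a_i\|\le1$ and private labels $b_i=\pm1$. This is the strongly convex experimental model of [1] with an empty graph.

Writing $\psi(u)=\ln(2\cosh(u/2))$, we have $\ell_i(x)=\psi(\langle a_i,x\rangle)-b_i\langle a_i,x\rangle/2$. Thus the labels enter $\nabla f$ only through $\theta=\frac1{2n}\sum_ib_ia_i$. The same is true of the variance reduced gradient in [1], since $\nabla\ell_i(x)-\nabla\ell_i(x')$ does not involve $b_i$.

*Theorem 5:* Let $d$ be a sufficiently large odd integer, let $N=\lceil\log_2(10d)\rceil$, and let $1/n\le\sigma_0\le1/(32dN)$. Set $\lambda_1=\sigma_0\sqrt N$. There are public features and a coordinate, numbered $0$, with the following property.

Suppose an algorithm accesses the labels only through full or variance reduced gradients with added noise $\mathcal N(0,\sigma_t^2I)$, where the fixed noise levels satisfy $\sum_t\sigma_t^{-2}\le\sigma_0^{-2}$. Then there is a labeling with

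$$|x_0^*|=\Omega\big(\sigma_0\sqrt d/\ln d\big)$$

on which the algorithm fails to return the sign of $x_0^*$ with probability at least $1/3$.

At $\sigma_0=\sigma$, output perturbation estimates this coefficient with error $\sigma$.

*Proof:* **Design.** Write $d=2D+1$, and number the coordinates $0,\dots,2D$. Put $\Delta=\sigma_0/\sqrt N$, $K=\lceil n\Delta\rceil$ and $\alpha=n\Delta/K\le1$.

For each $j\ge1$, create $4N$ groups of $K$ records with feature $\alpha e_j$. Given an integer $Z_j\in[-N,N]$, label $3N+Z_j$ of these groups $+1$ and the others $-1$. Then

$$\theta_j=\lambda_1+\Delta Z_j\in[0,2\lambda_1].$$

This uses at most $4dN(n\Delta+1)\le n/4$ records. Pair the remaining records with opposite labels and the common unit feature

$$a=\frac{e_0}{\sqrt2}+\frac1{2\sqrt D}\Big(\sum_{j=1}^De_j-\sum_{j=D+1}^{2D}e_j\Big).$$

A leftover record gets feature $0$. The objective is now $F_0(x)+\beta\psi(\langle a,x\rangle)$, where $\beta\in[1/2,1]$ and $F_0$ is separable and $1$-strongly convex.

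**Two priors.** Condition $Z=\mathrm{Bin}(2N,\frac12)-N$ on being even or on being odd. The difference of the two laws has mass $2\cdot4^{-N}(-1)^j\binom{2N}{N+j}$ at $j$. The second difference of $j\mapsto j_+$ is the indicator of $0$. Hence the two means of $Z_+$ differ by

$$2\cdot4^{-N}\binom{2N-2}{N-1}\ge\frac1{4\sqrt N}.$$

Under hypothesis $H_+$, draw $Z_1,\dots,Z_D$ from the law with the larger mean of $Z_+$, and the rest from the other law, all independently. Under $H_-$, exchange the two laws.

**Indistinguishability.** Let $\varphi$ be the $\mathcal N(0,\sigma_0^2)$ density. For the two laws of $Z$, the densities of $\Delta Z+\mathcal N(0,\sigma_0^2)$ differ by $2\cdot4^{-N}$ times a finite difference of $\varphi$ of order $2N$ and step $\Delta$. Their total variation distance is therefore at most

$$4^{-N}\Delta^{2N}\|\varphi^{(2N)}\|_{L^1}\le(4N)^{-N}\sqrt{(2N)!}\le2^{-N}.$$

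The first inequality uses Cauchy–Schwarz and the second moment of a Hermite polynomial.

After label-free terms are subtracted, the algorithm's observations are independent Gaussians with mean $-\theta$. By sufficiency, they can be simulated from one draw of $\theta+\mathcal N(0,\sigma_0^2I)$. Its outputs under $H_+$ and $H_-$ are thus within total variation $d\,2^{-N}\le1/10$.

**The solution.** Let $\tilde x$ minimize $F_0$. Then $\tilde x_0=0$, and for $j\ge1$,

$$\tilde x_j+4N\Delta\,\psi'(\alpha\tilde x_j)=\Delta(Z_j)_+.$$

Since $0\le\psi'(u)\le u/4$ for $u\ge0$, we get $|\tilde x_j-\Delta(Z_j)_+|\le N\sigma_0^2$. Consequently $\Lambda=\langle a,\tilde x\rangle$ is within $\sqrt DN\sigma_0^2\le\sigma_0$ of

$$\frac\Delta{2\sqrt D}\Big(\sum_{j=1}^D(Z_j)_+-\sum_{j=D+1}^{2D}(Z_j)_+\Big).$$

Under $H_+$, this variable has mean at least $\sigma_0\sqrt D/(8N)$. Its variance is at most $\sigma_0^2/2$, because $\mathbb EZ_j^2\le N$. For large $d$, Chebyshev's inequality gives

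$$\Lambda\ge\Lambda_0:=\sigma_0\sqrt D/(16N)$$

with probability at least $0.9$. Note that $\Lambda_0\le1$.

Put $u=\langle a,x^*\rangle$ and $w=\beta\psi'(u)$. The solution $x^*$ also minimizes $F_0+w\langle a,\cdot\rangle$. Strong convexity gives

$$|u-\Lambda|\le\|x^*-\tilde x\|\le|w|\le|u|/4.$$

So $\Lambda\ge\Lambda_0$ implies $u\ge4\Lambda_0/5$. As $\psi'$ is increasing and $\psi'(u)\ge u/5$ on $[0,1]$, we obtain $w\ge2\Lambda_0/25$. Minimizing over coordinate $0$ gives

$$x_0^*=-\big(w/\sqrt2-\lambda_1\big)_+\le-\Lambda_0/20$$

for large $d$. By symmetry, $x_0^*\ge\Lambda_0/20$ with probability at least $0.9$ under $H_-$.

Under one of the two hypotheses, the algorithm misses the corresponding sign with probability at least $0.45$. So with probability at least $0.35$ it errs on a labeling with $|x_0^*|\ge\Lambda_0/20$. Averaging gives a fixed labeling as claimed. □

*Remark 3:* These logistic losses lie in every $\mathcal L_p$, with $g=1$ and $\rho$ depending only on $p$. Theorem 5 therefore shows that, for $p>1$, Theorem 3 cannot be extended to all convex regularizers.

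## VI. Conclusion and Future Work

In the regime of Assumption 1, private iterates cost a factor $\sqrt d$ on one coefficient of a smooth, strongly convex problem. Smoothing reduces the variance of a noisy method, but a worst-case error of order $\omega s$ remains, whatever post-processing is used. For quadratic regularizers, extrapolation brings the bias down to this level.

We have not optimized the constants. Two questions remain open: the optimal rate for $p>1$ with a given nonsmooth regularizer, and the exact logarithmic factor in Theorem 5.
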